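# Best Programming Systems for Learning Minimal Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether a machine can learn minimal grammars for a class of languages depends on the programming system in which grammars are written. Jain and Sharma proved this and suggested that different learning tasks may call for different systems. We ask whether one system can do the work of all the others. Call a system *best* in a family if it can replace any other member at the price of a constant number of bits of advice to the learner, the constant depending only on the system replaced.

Let $g$ be a non-decreasing recursive function, and consider the systems whose programs are at most $g(n)+O(1)$ bits longer than the $n$-bit programs of a Kolmogorov system. We prove that this family has a best member if and only if $g$ is unbounded. Thus an arbitrarily slowly growing overhead buys a system that is best for learning, but no system of optimal program size is best. We also answer a question of Jain and Sharma: in every acceptable system $\psi$, the union of the classes $h\text{-}\mathbf{Min}_\psi$ is properly contained in $\mathbf{Mex}$, and likewise for languages.

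## 1 Introduction

A learner hears the sentences of an unknown language one after another, and after each of them proposes a grammar. In Gold's model [8], the learner succeeds if its proposals settle on a single correct grammar. The notation for grammars is immaterial here, since a compiler turns a learner for one general purpose notation into a learner for another. Once the final grammar has to be the smallest one, this argument fails: compilers do not preserve minimality.

### 1.1 The Choice of a Programming System

Jain and Sharma [10] showed that the failure is real. Some acceptable programming systems allow minimal grammars to be learned for infinitely many infinite languages, and others do not. They also characterized the classes for which a suitable system exists. The system in their proof is built for the class at hand, and their conclusion proposes studying different systems for different learning situations.

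For program size itself, dependence on notation has a classical remedy. A *Kolmogorov system* can replace any other system at the price of a constant number of bits per program [14]. We look for a corresponding remedy for learning.

Say that $\psi$ *dominates* $\eta$ if there is a constant $t$ such that, whenever one machine learns minimal $\eta$-grammars for a class, a team of $t$ machines learns minimal $\psi$-grammars for it. Each language has to be learned by some member of the team. Equivalently, one machine succeeds with a constant number of bits of advice.

### 1.2 Results

Our main result, Theorem 5, determines which limits on program size are compatible with a best system. It has two halves.

* For every unbounded non-decreasing recursive overhead $g$, one system of overhead $g$ dominates all systems of overhead $g$, including all Kolmogorov systems. In this system, finite teams learn exactly minimal grammars for every class that is learnable with $g(n)+O(1)$ excess bits (Theorem 9).
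* No Kolmogorov system dominates all Kolmogorov systems. This remains so if the team may exceed the minimal length by any fixed number of bits (Theorem 18).

Both the teams and the bound $g$ are needed. Without teams, two learning tasks may admit no common system at all (Proposition 6). Without a bound on the overhead, there is no best system (Theorem 7). The latter theorem also settles the question at the end of Section 6 of [10].

### 1.3 Earlier Work

Minimal and nearly minimal identification of functions are due to Freivalds [5], and were developed by Chen [3] and Kinber [12]. Freivalds [6] discusses the ordering of acceptable systems by their power for minimal identification of functions, and the special place of Kolmogorov systems. Jain [9] and Freivalds and Jain [7] prove results on minimal identification of functions that hold in all Kolmogorov systems. Jain and Stephan [11] study numberings that serve every learnable class when size is not restricted.

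Our constructions borrow several ideas. Placing copies of conjectured programs ahead of the standard programs goes back to Freivalds, and is used in [10, Theorem 16]. Stabilizing sequences come from Blum and Blum [1]. Diagonalizing against a team according to how many members change their minds follows Smith [16]. The game of Section 6.1 is a form of on-line chain partitioning [4], and of the game Cats versus Ants, for which [15] reports only the trivial lower bound. We need a stronger bound and prove it here.

Sections 2 and 3 fix terminology and state the main theorem. Section 4 shows that its hypotheses are needed. Section 5 proves its positive half, and Sections 6 and 7 its negative half.

## 2 Notation

For background in recursion theory see [13]. $N$ is the set of natural numbers, and $\langle\cdot,\ldots,\cdot\rangle$ is a recursive coding of tuples. $\mathcal R^+$ is the set of recursive functions with positive values. We identify $N$ with the binary strings, ordered first by length and then lexicographically. The length of $p$ is $|p|$, and expressions such as $1w$ and $00p$ denote concatenation.

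A *programming system* $\psi$ is a uniformly partial recursive sequence $\psi_0,\psi_1,\ldots$. The program, or *grammar*, $p$ *generates* $W^\psi_p=\mathrm{domain}(\psi_p)$. We write $W_p^{\psi,s}$ for the finite part enumerated in $s$ steps, and $\mathbf{mingrammar}_\psi(L)$ for the least grammar generating $L$. When a system is defined by cases, programs not mentioned generate $\emptyset$.

A recursive function $r$ *reduces* $\eta$ to $\psi$ if $\psi_{r(p)}=\eta_p$ for all $p$. A system is *acceptable* if every system reduces to it. It is a *Kolmogorov system* if the reduction can always be chosen with $|r(p)|\le |p|+O(1)$. We fix a Kolmogorov system $\varphi$ and put
$$\mathrm{size}(L)=|\mathbf{mingrammar}_\varphi(L)|.$$

The halting problem is $\emptyset'$. We use the following standard fact. Given uniformly r.e. sets $V_x$ and a $\Sigma_2$ predicate $P$, there are uniformly r.e. sets $V'_x$ such that $V'_x$ is finite if $P(x)$ holds, and $V'_x=V_x$ otherwise.

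## 3 Preliminaries

### 3.1 Learning Machines

A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ in which exactly the members of $L$ occur as numbers. For a finite sequence $\sigma$, $\mathrm{content}(\sigma)$ is the set of numbers occurring in it. Finite sequences are ordered by their codes.

A *learning machine* is a recursive map from finite sequences to $N$. It *converges* to $p$ on a text if it outputs $p$ on almost all initial segments. By delaying computations, one obtains a recursive list $\mathbf M_0,\mathbf M_1,\ldots$ of learning machines such that every machine has the same limiting behavior on all texts as some $\mathbf M_e$.

Let $F$ be partial $\emptyset'$-recursive and let $\mathbf M$ be a machine. By the limit lemma, some machine converges to $F(p)$ on every text on which $\mathbf M$ converges to a number $p\in\mathrm{domain}(F)$.

**Definition 1** A sequence $\sigma$ is *stabilizing* for $\mathbf M$ on $L$ if $\mathrm{content}(\sigma)\subseteq L$ and $\mathbf M(\sigma\tau)=\mathbf M(\sigma)$ whenever $\mathrm{content}(\tau)\subseteq L$. We write $\mathbf M[L]$ for the value of $\mathbf M$ on the least such sequence, if there is one.

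If $\mathbf M$ converges on all texts for $L$, then $\mathbf M[L]$ is defined [1], and it is the limit of $\mathbf M$ on some text for $L$. Given a grammar for $L$, the oracle $\emptyset'$ decides whether $\sigma$ is stabilizing.

### 3.2 Size Restricted Identification

**Definition 2** [10] A class $\mathcal L$ belongs to $\mathbf{TxtMin}_\psi$, to $h\text{-}\mathbf{TxtMin}_\psi$, or to $h\text{-}\mathbf{TxtMex}_\psi$ if some machine converges, on every text for every $L\in\mathcal L$, to a $\psi$-grammar for $L$ which is, respectively,

(a) the least one;

(b) the $h(\mathbf{mingrammar}_\psi(L))$-th one in increasing order;

(c) at most $h(\mathbf{mingrammar}_\psi(L))$.

For acceptable $\psi$, the union of $h\text{-}\mathbf{TxtMex}_\psi$ over all recursive $h$ does not depend on $\psi$ and is called $\mathbf{TxtMex}$. The classes $\mathbf{Min}_\psi$, $h\text{-}\mathbf{Min}_\psi$ and $\mathbf{Mex}$ are defined in the same way for recursive functions $f$. There the machine receives the segments $f[s]=(f(0),\ldots,f(s-1))$ and outputs programs.

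### 3.3 Comparing Programming Systems

**Definition 3** Let $g$ be non-decreasing and recursive. A system $\psi$ is *$g$-succinct* if $\varphi$ reduces to $\psi$ by a function $r$ with $|r(p)|\le |p|+g(|p|)+O(1)$.

For bounded $g$ these are the Kolmogorov systems. A system is acceptable just in case it is $g$-succinct for some $g$.

**Definition 4** $\psi$ *dominates* $\eta$ if there is a $t$ such that every class in $\mathbf{TxtMin}_\eta$ is a union of $t$ classes in $\mathbf{TxtMin}_\psi$. A member of a family of systems is *best* if it dominates every member.

**Theorem 5** *Let $g$ be non-decreasing and recursive. The family of $g$-succinct programming systems has a best member if and only if $g$ is unbounded.*

Theorem 5 follows from Theorems 9 and 18.

## 4 Limits on a Common Programming System

Proposition 6 shows that we cannot insist on $t=1$ in Definition 4.

**Proposition 6** *There are Kolmogorov systems $\eta,\eta'$ and classes $\mathcal L\in\mathbf{TxtMin}_\eta$, $\mathcal L'\in\mathbf{TxtMin}_{\eta'}$ such that no $\mathbf{TxtMin}_\psi$ contains both $\mathcal L$ and $\mathcal L'$.*

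**Proof of Proposition 6:** For each string $w$, with $|w|=\langle e,e'\rangle$, we build texts $T,T'$ for languages $A_w,A'_w$. A counter $k$ starts at $0$. At each stage, append $\langle w,0\rangle,\ldots,\langle w,k+1\rangle$ to $T$, and append $\langle w,0\rangle,\ldots,\langle w,k\rangle$ to $T'$. Then increase $k$, unless the outputs of $\mathbf M_e$ on $T$ and of $\mathbf M_{e'}$ on $T'$, at the ends of this stage and the preceding one, are all equal.

If $k$ is unbounded, then $A_w=A'_w$ and the machines have no common limit. If $k$ is bounded, then $A_w\ne A'_w$ and the machines cannot have different limits. So, whatever $\psi$ is, they do not both converge to minimal $\psi$-grammars.

Let $W^\eta_{1w}=A_w$ and $\eta_{00p}=\varphi_p$. Let $\mathcal L$ consist of those $A_w$ whose minimal $\eta$-grammar is $1w$. Any datum reveals $w$, so $\mathcal L\in\mathbf{TxtMin}_\eta$. Define $\eta'$ and $\mathcal L'$ likewise from the $A'_w$.

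There are fewer than $2^n$ programs shorter than $n$. Hence, for some $w$ of length $n$, both $A_w$ and $A'_w$ have size at least $n$, and so $A_w\in\mathcal L$ and $A'_w\in\mathcal L'$. Taking $n=\langle e,e'\rangle$ defeats the pair $\mathbf M_e,\mathbf M_{e'}$. ∎

The next theorem shows that no system serves all of $\mathbf{TxtMex}$, even with teams and with the freedom to choose $h$.

**Theorem 7** *For every acceptable $\psi$ there are an acceptable $\eta$ and a class in $\mathbf{TxtMin}_\eta$ that is not a finite union of members of $\bigcup_{h\in\mathcal R^+}h\text{-}\mathbf{TxtMin}_\psi$. The same holds for functions, with $\mathbf{Min}$ in place of $\mathbf{TxtMin}$.*

**Corollary 8** *No acceptable system dominates all acceptable systems. For every acceptable $\psi$,*
$$\bigcup_{h\in\mathcal R^+}h\text{-}\mathbf{Min}_\psi\subsetneq\mathbf{Mex}
\qquad\text{and}\qquad
\bigcup_{h\in\mathcal R^+}h\text{-}\mathbf{TxtMin}_\psi\subsetneq\mathbf{TxtMex}.$$

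The inclusions follow from [10, Propositions 70 and 71]. Theorem 7 makes them proper.

**Proof of Theorem 7:** We treat both cases together. In the language case a function is identified with its coded graph, presented in the natural order. A program *produces* $(y,v)$ if it enumerates $\langle y,v\rangle$ or, in the function case, outputs $v$ on $y$.

Correctness of a program $q$ for a given recursive $f$ is a $\Pi_2$ property. So we can compute a *score* of $q$ for $f$ at stage $s$, which is non-decreasing in $s$ and unbounded exactly when $q$ is correct. By the operator recursion theorem [2], we have an increasing recursive supply of $\psi$-programs whose behavior we may specify, using their indices as we do so.

Let $x$ code a number $t\ge1$, machines $\mathbf M^1,\ldots,\mathbf M^t$ from our list, and partial recursive functions $h_1,\ldots,h_t$. Each $x$ has its own infinite part of the supply. Put $B_0=x$. For $i=1,\ldots,t+1$, set aside $B_{i-1}+2$ disjoint *squads of scale $i$*, using programs greater than $B_{i-1}$, as follows.

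* Each squad has one *leader*. Let $A_i$ be the largest leader of scale $i$.
* Each squad has one *helper* for every pair $(k,m)$ with $1\le k\le t$ and $m\le A_i$.

Let $B_i$ be the largest program of scale $i$. One squad of each scale is *current*.

We maintain a target $f$. Initially $f(0)=x$ and $f(y)=0$ for $y>0$. Let $r$ count the changes of target so far.

**begin** {Stage $s$}

1. Suppose that, for some $i\le t$, an uncancelled $q\le B_i$ has produced $(y,f(y))$ within $s$ steps, where $y\ge1$ exceeds every argument produced by the current squads of scale at most $i$. Choose such $i,q,y$, and cancel $q$. Change $f$ to have value $r+1$ from $y$ onward. Replace the current squads of scale greater than $i$ by unused ones, and end the stage.
2. Otherwise, *select* the least $i\in\{1,\ldots,t+1\}$ such that no $\mathbf M^k(f[s])$ lies in $(B_{i-1},B_i]$. The current leader of scale $i$ produces $f[s]$.
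3. Each current helper $(k,m)$ of that scale produces $f[n]$. Here $n\le s$ is largest such that at least $h_k(m)$ programs *other than this helper*, each at most $\mathbf M^k(f[s])$, have score at least $n$. If $h_k(m)$ has not converged in $s$ steps, or there is no such $n$, the helper does nothing.

**end** {Stage $s$}

A squad of scale $i$ is replaced at most $B_{i-1}+1$ times, so the supply suffices. Current squads always agree with the target. Values of the target never decrease, so a cancelled program stays incorrect. After at most $B_t+1$ changes there is a final target $f_x$.

Let $i$ be the least scale selected infinitely often. The squads of smaller scale produce only finitely much. Hence no $q\le B_{i-1}$ is correct for $f_x$, since it would cause another change. The final leader of scale $i$ is correct. So the minimal program $m$ for $f_x$ satisfies $x\le B_{i-1}<m\le A_i$.

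Suppose $\mathbf M^k$ converges on $f_x$ to the $h_k(m)$-th correct program $j$. Then $j>B_{i-1}$, and since $i$ is selected infinitely often, $j>B_i$. The final helper $(k,m)$ of scale $i$ is therefore below $j$. It is correct if and only if at least $h_k(m)$ other programs up to $j$ are correct. So the number of correct programs up to $j$ is not $h_k(m)$, a contradiction. Thus $\{f_x\mid x\in N\}$ is not a finite union of the stated kind.

Finally, let $\eta$ list $\psi_0$, block $0$, $\psi_1$, block $1$, and so on. Block $x$ has $B_t+2$ programs. Its program number $r$ waits for the target after $r$ changes and then produces it. Since $m>x$, the minimal $\eta$-program for $f_x$ lies in block $x$. A learner reads $x$ from $f_x(0)$, and $r$ from the eventual value of $f_x$. ∎

## 5 Best Systems with Unbounded Overhead

**Theorem 9** *Let $g$ be non-decreasing, recursive and unbounded. There is a $g$-succinct system $\psi$ with the following properties.*

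*(a) $\psi$ dominates every $g$-succinct system.*

*(b) Suppose a machine converges, on every text for every $L\in\mathcal L$, to a $\varphi$-grammar for $L$ of length at most $\mathrm{size}(L)+g(\mathrm{size}(L))+O(1)$. Then $\mathcal L$ is a finite union of classes in $\mathbf{TxtMin}_\psi$.*

Part (b) determines which collections of tasks can share a system.

**Corollary 10** *For any collection of language classes, the following are equivalent.*

*(i) For some acceptable $\psi$, each class is a finite union of members of $\mathbf{TxtMin}_\psi$.*

*(ii) For some recursive $h$, each class is a finite union of members of $h\text{-}\mathbf{TxtMex}_\varphi$.*

**Proof of Corollary 10:** Given (ii), apply Theorem 9(b) with an unbounded $g$ such that $|h(x)|\le|x|+g(|x|)$ for all $x$. Given (i), let $r$ reduce $\varphi$ to $\psi$ and let $r'$ reduce $\psi$ to $\varphi$. Take $h(x)=\max\{r'(y)\mid y\le r(x)\}$. ∎

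Fix an effective list $\eta^0,\eta^1,\ldots$ of all programming systems, and write $W^j_p$ for $W^{\eta^j}_p$. A learner may use far more grammars than we have room to copy. Lemma 11 reduces their number to the number of short programs.

**Lemma 11** *Uniformly in $e,j,n$, there are r.e. sets $V_v$, for $|v|\le n$, and a partial $\emptyset'$-recursive function $u$ with the following property. If $L=W^j_p$, $\mathbf M_e[L]=p$ and $\mathrm{size}(L)\le n$, then $u(p)$ is defined and $V_{u(p)}=L$.*

**Proof of Lemma 11:** Let $a$ range over the $\varphi$-programs of length at most $n$, and put $A_{a,s}=W_a^{\varphi,s}$.

Call $\sigma$ *alive* for $a$ at stage $s$ if its code is at most $s$, its content lies in $A_{a,s}$, and $\mathbf M_e(\sigma\tau)=\mathbf M_e(\sigma)$ for every $\tau$ with code at most $s$ and content in $A_{a,s}$. These stages form an interval, which is infinite exactly when $\sigma$ is stabilizing on $W_a^\varphi$. The *name* of $a$ is its least alive sequence, if any. Thus the statement "$a$ has name $\sigma$" changes its truth value finitely often. It is eventually true exactly when $\sigma$ is the least stabilizing sequence.

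At all times each $a$ *owns* one of the sets $V_v$, and ownership is a bijection. The sets start empty. We preserve the invariant
$$\text{the set owned by $a$ at stage $s$ is contained in }A_{a,s}.\tag{1}$$

For a sequence $\sigma$, let $D_s$ be the part of $W^j_{\mathbf M_e(\sigma)}$ enumerated in $s$ steps. The *group* of $\sigma$ consists of those $a$ that have name $\sigma$ and own a subset of $D_s$. Different groups are disjoint. Each nonempty group acts as follows.

**begin** {Stage $s$ for the group of $\sigma$}

1. If the group differs from what it was at the preceding stage, let $Z$ be the union of the sets owned by its members. Declare none of these sets *active*, and put $k=0$.
2. If none is active and $Z\subseteq A_{a,s}$ for some member $a$, declare the set owned by the least such $a$ active.
3. If $V$ is active and $Z\cup V\cup D_k\subseteq A_{a,s}$ for some member $a$, let the least such $a$ exchange sets with the owner of $V$. Enumerate $D_k$ into $V$, and increase $k$.

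**end** {Stage $s$}

While the group is unchanged, its inactive sets lie in $Z$, and every owner of the active set has enumerated $Z$. Hence exchanges preserve (1). All sets of the group remain inside $D_s$, so a member leaves only when its name changes. It follows that each group changes finitely often.

Let $L$ and $p$ be as in the lemma. Let $\sigma$ be the least stabilizing sequence on $L$, and take $a$ with $W^\varphi_a=L$. Eventually $a$ has name $\sigma$ forever. Its set is a finite subset of $L$, and does not change while $a$ is outside the group. So $a$ eventually joins the group and stays.

After the last change of the group, $Z\subseteq L$. Hence some set becomes active, and step 3 applies infinitely often. That set equals $L$ in the limit.

To compute $u(p)$, use $\emptyset'$ to find $\sigma$. Then search for a stage after which its group has an active set that is never replaced, and output the index of this set. ∎

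**Proof of Theorem 9:** Put
$$n_0=0,\qquad n_i=n_{i-1}+1+\lfloor g(n_{i-1})/2\rfloor,\qquad E_i=\lfloor 2^{g(n_{i-1})/8}\rfloor\quad(i\ge1).$$
Then $E_i\to\infty$. We build a finite block of programs for each $i\ge1$. Fix $i$ and write $E=E_i$.

*Addresses.* Apply Lemma 11 with $n=n_i$ to all $e,j<E$. This gives functions $u_{e,j}$ and sets $V_\beta$, indexed by *addresses* $\beta=(e,j,v)$.

For $j<E$, define $\mathrm{addr}(j,p)$ by a dovetailed search with oracle $\emptyset'$. Find $e<E$ such that $\mathbf M_e[W^j_p]=p$ and $u_{e,j}(p)$ is defined, and output $(e,j,u_{e,j}(p))$. By Lemma 11,
$$\mathrm{addr}(j,p)\text{ is defined and }\mathrm{size}(W^j_p)\le n_i
\quad\Longrightarrow\quad V_{\mathrm{addr}(j,p)}=W^j_p.\tag{2}$$

*Candidates.* A *kind* is a pair $(j,e)$ with $j\in N$ and $e\in N\cup\{*\}$. Number the kinds effectively, independently of $i$.

Let $L$ be r.e. Say that $e$ *proposes* $p$ by step $s$ if $\mathbf M_e$ has a stabilizing sequence on $L$ with code at most $s$, and $\mathbf M_e[L]=p$.

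Let $j<E$. Suppose that the oracle computation of $\mathrm{addr}(j,p)$ halts within $s$ steps, and that $W^j_p$ agrees with $L$ below $s$. Then at step $s$, the number $p$ is a *candidate* for $L$, with address $\mathrm{addr}(j,p)$,

* of kind $(j,e)$, if $e<E$ and $e$ proposes $p$ by step $s$;
* of kind $(j,*)$, if some $e<E$ proposes $p$ by step $s$, and each $W^j_q$ with $q<p$ differs from $W^j_p$ below $s$.

We regard the kind as part of the candidate. At each step there is at most one candidate of each kind. For kind $(j,*)$, this is because two candidates would differ below $s$ while both agreeing with $L$ there. Altogether at most $2E^2$ candidates ever appear. A candidate loses its status only by disagreeing with $L$, and never regains it.

*Appointments.* At each step, the current office holder is *dismissed* if it is no longer a candidate. If the office is then vacant and there is a candidate, an appointment is made. Appointments are numbered from $1$. The $k$-th goes to the candidate whose kind number is the exponent of $2$ in $k$, if there is one. Otherwise it goes to the candidate with the least kind number.

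There are at most $2E^2$ appointments. For fixed $i$, the whole process depends only on the set $L$. It can be computed with oracle $\emptyset'$ from any grammar for $L$.

*The block.* Block $i$ has a program $(k,\beta)$ for each $1\le k\le 2E^2$ and each address $\beta$, ordered first by $k$. This program is *cancelled* if one of the following holds.

* (C1) $\mathrm{size}(V_\beta)>n_i$.
* (C2) In the process for $V_\beta$, the $k$-th appointment is made, and its address is not $\beta$.
* (C3) In the process for $V_\beta$, the $k$-th appointee is dismissed.

Cancellation is $\Sigma_2$. So we can let $(k,\beta)$ generate $V_\beta$ if it is not cancelled, and a finite set if it is.

*The system.* The system $\psi$ begins with the $\varphi$-program of length $0$. Then, for $i=1,2,\ldots$, it lists block $i$, followed by the $\varphi$-programs $p$ with $n_{i-1}<|p|\le n_i$ in increasing order.

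Block $i$ has at most
$$2E_i^4\,2^{n_i+1}\le 2^{n_{i-1}+g(n_{i-1})+3}$$
programs. These bounds at least double from one block to the next. So the $\varphi$-program $p$ receives a position that is $O(2^{|p|+g(|p|)})$, and $\psi$ is $g$-succinct.

**Claim 12** *Let $L$ be infinite, with $n_{i-1}<\mathrm{size}(L)\le n_i$. In the process for $L$ in block $i$, suppose that a candidate of kind number $\kappa$ keeps its status from step $s_0$ on. Let $k_0$ be the number of appointments made before step $s_0$. Then there is a last appointment, and its number $k$ satisfies $k_0\le k\le k_0+2^{\kappa+1}$. If $\beta$ is its address, then program $(k,\beta)$ of block $i$ is the minimal $\psi$-grammar for $L$.*

**Proof:** Among any $2^{\kappa+1}$ consecutive positive integers, one contains $2$ with exponent exactly $\kappa$. An appointment with such a number, made at step $s_0$ or later, goes to the given candidate, which is never dismissed. This proves the bound.

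The last appointee is never dismissed, since a candidate is always available to succeed it. So it generates $L$, and $V_\beta=L$ by (2). Hence $(k,\beta)$ is not cancelled, and generates $L$.

Since $L$ is infinite, any block program $(k',\beta')$ generating it is uncancelled and has $V_{\beta'}=L$. Condition (C1) rules out the earlier blocks. In block $i$, condition (C3) rules out $k'<k$, and (C2) rules out $k'=k$ with $\beta'\ne\beta$. The $\varphi$-programs preceding block $i$ are too short to generate $L$. ∎

We now prove (a) and (b) together. For (a), let $\eta^j$ be $g$-succinct, let $\mathbf M_e$ witness $\mathcal L\in\mathbf{TxtMin}_{\eta^j}$, and let $\kappa$ be the number of the kind $(j,*)$. For (b), let $\eta^j=\varphi$, let $\mathbf M_e$ be the given machine, and let $\kappa$ be the number of $(j,e)$.

There is a constant $c$ such that the limit $q$ of $\mathbf M_e$, on any text for $L\in\mathcal L$, satisfies
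$$\mathrm{size}(L)-c\le|q|\le\mathrm{size}(L)+g(\mathrm{size}(L))+c.$$
In case (a), both $c$ and $\kappa$ depend only on $j$.

Let $L\in\mathcal L$ be infinite, with $n_{i-1}<\mathrm{size}(L)\le n_i$ and $E_i>\max(e,j)$. Let $i(q)$ be least with $|q|\le n_{i(q)}$. The $n_i$ increase strictly, and $n_{i+2}\ge n_i+g(n_i)$. Therefore $|i-i(q)|\le c+2$.

The number $p=\mathbf M_e[L]$ is an $\eta^j$-grammar for $L$, and in case (a) the minimal one. By Lemma 11, $\mathrm{addr}(j,p)$ is defined. So $p$ becomes a candidate of kind number $\kappa$ at some first step $s_0$, and remains one.

Given $q$ and the two numbers $i-i(q)$ and $k-k_0$, the oracle $\emptyset'$ computes in turn $i$, $p$, $s_0$, $k_0$, and the minimal grammar described in Claim 12. By Section 3.1, one machine for each value of this pair of numbers suffices. Thus $(2c+5)(2^{\kappa+1}+1)$ machines learn minimal $\psi$-grammars for all such $L$.

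Only finitely many infinite languages of $\mathcal L$ remain. One further machine handles them by computing $\mathbf M_e[L]$ in the limit and consulting a table. A last machine handles all finite languages: on input $\sigma$ of length $s$, it outputs the least $q\le s$ with $W^{\psi,s}_q=\mathrm{content}(\sigma)$, or $0$ if there is none.

In case (a), the number of machines does not depend on $\mathcal L$. ∎

## 6 Two Games

The negative half of Theorem 5 requires languages with two properties. They must have no very short grammar, and a given team must be unable to find a moderately short one. We use one game for each property.

### 6.1 The Meeting Game

**Definition 13** The *$K$-meeting game* is played by Caller and Painter on a finite set of *seats*. In each move, Caller calls a *meeting* of $K$ seats. This meeting *sees* every earlier meeting known to one of these seats. Afterwards, each of the $K$ seats *knows* the new meeting and all that it sees. Painter then colors the meeting, subject to one rule: it must see every earlier meeting of the same color.

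**Lemma 14** *From $K\ge2$ one can compute a number $\nu(K)$ and, for any $n\ge\nu(K)$ seats, a strategy for Caller that forces at least $n/4$ colors in finitely many moves.*

**Proof of Lemma 14:** Call $(n,\mu)$ *forcible* if, from any position, Caller can force $\mu$ different colors on new meetings held among any $n$ given seats. Trivially $(1,0)$ is forcible. Put $R=4K^3 2^K$. We show, effectively, that
$$(n,\mu)\text{ is forcible and }\mu\le n/2
\quad\Longrightarrow\quad
(Rn,\ R\mu+2K^2n)\text{ is forcible}.\tag{3}$$

Each application of (3) raises $\mu/n$ by $1/(K2^{K+1})$. After $K2^K$ applications we reach a forcible pair $(\nu,\nu/2)$. Playing this on $\lfloor n/\nu\rfloor$ disjoint sets of seats yields disjoint sets of colors, and proves the lemma.

To prove (3), start with $Rn$ *free* seats. Caller will form *clubs* of $K$ seats and will *retire* seats. A retired seat takes no further part in this run. The *rank* of a club is the number of its retired members. A club that has not been dissolved is *complete* if its rank is $K$, and *open* otherwise.

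**begin** {Strategy} Repeatedly perform the first step that applies.

1. If there are $n$ open clubs of equal rank, choose $n$ such clubs and take one unretired member from each. On these seats conduct a *subplay* of the $(n,\mu)$ strategy, stopping as soon as $\mu$ colors have appeared in it. Retire the $n$ seats. Dissolve each of the chosen clubs whose color appeared in the subplay, and free its unretired members.
2. If there are $K$ free seats, call a meeting of them. They form a new club and are no longer free. The club's color is the color of this meeting.
3. Stop.

**end** {Strategy}

The run is finite, since step 1 applies at most $R$ times and step 2 uses up free seats.

The meetings of a subplay are known only to its seats, which then retire. So its colors never recur in this run. While a club is undissolved, its founding meeting is known only to its members and to the seats of subplays in which they took part. During that time its color can recur only in such a subplay.

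Consequently, undissolved clubs have distinct colors, different subplays use disjoint sets of colors, and the color of a complete club occurs in no subplay. In particular, each subplay dissolves at most $\mu\le n/2$ clubs.

Let $b$ be the number of subplays. At the end there are fewer than $K$ free seats, and fewer than $n$ open clubs of each rank. So at most $K^2n$ seats are unretired, and $b\ge R-K^2$.

For $j<K$, let $b_j$ count the subplays drawn from clubs of rank $j$. Let $nb_K$ be the number of complete clubs. At least $nb_j/2$ clubs reach rank $j+1$ undissolved, so $b_{j+1}\ge b_j/2-1$. Some $j<K$ has $b_j\ge b/K$. Therefore $b_K\ge b/(K2^K)-K$.

The number of colors is thus at least
$$b\mu+nb_K\ \ge\ (R-K^2)\Big(\mu+\frac{n}{K2^K}\Big)-Kn\ \ge\ R\mu+4K^2n-K^2n-Kn.$$
This is at least $R\mu+2K^2n$. ∎

### 6.2 The Catching Game

Fix $t\ge1$. There are finitely many *workers*, *guides* and *rivals*, and the guides are linearly ordered. Each of them has a *content*, a finite set of numbers that can only grow. Each guide also has $t$ *conjectures*.

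Our only move is $\mathrm{share}(Y)$, where $Y$ is a nonempty set of workers and guides. It gives each member of $Y$ the union of their contents, together with one *new* number, never before held by a worker or guide. New numbers are drawn from a prescribed sequence. After each move, an opponent may enlarge the contents of rivals and change conjectures arbitrarily.

In Section 7, workers will be short grammars that we control, and rivals will be all short grammars. Guides will be somewhat longer grammars that are easy to learn. Conjectures will be the outputs of a team.

An *$m$-crew* consists of $m$ workers and $m$ guides. A *procedure* is an algorithm that observes the game and makes moves within a given crew. It either halts or makes infinitely many moves.

**Definition 15**

(a) A *catch* is a triple $(Q,G,S)$ of sets, consisting respectively of workers of the crew, guides of the crew, and rivals. We require $Q\ne\emptyset$ and $|G|=|Q|+|S|$. Each rival in $S$ must contain a *witness*: a number introduced during the run and held by no worker or guide outside $Q\cup G$. The *type* of the catch is $(|Q|,|S|)$.

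(b) An infinite run *wins* if some guide $d$ of the crew has an infinite limit content $L$ such that

* some worker has limit content $L$;
* every guide below $d$ has finite limit content; and
* no conjecture of $d$ converges to a rival with limit content $L$.

(c) A set $\Theta$ of types is *attainable with size $m$* if some procedure for $m$-crews, from every position and against every opponent, either wins or halts with a catch whose type is in $\Theta$. The procedure must work for any finite set of rivals. We call $\Theta$ *attainable* if this holds for some $m$.

In (a), bars denote cardinality. Enlarging $\Theta$ or $m$ preserves attainability. The set $\{(K,0)\}$ is attainable with size $K$, by halting at once.

**Lemma 16** *Suppose that $\Theta\cup\{(K_i,b_i)\}$ is attainable with size $m_i$ for each $i<t$, and that $K_{i+1}=(t+1)m_i$. Then $\Theta\cup\{(K_i,b_i+1)\mid i<t\}$ is attainable.*

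**Proof of Lemma 16:** Let $P_i$ be the given procedures. Take a $(K_t+1)$-crew, and let $d$ be its least guide. We run $\mathrm{Loop}_t$ on a $K_t$-crew inside it that does not contain $d$.

In general, $\mathrm{Loop}_i$ takes a $K_i$-crew $X$. The routine $\mathrm{Loop}_0(X)$ repeats $\mathrm{share}(X\cup\{d\})$ forever.

**begin** {Definition of $\mathrm{Loop}_{i+1}(X)$} Repeat forever:

1. Perform $\mathrm{share}(X\cup\{d\})$.
2. Split $X$ into $t+1$ disjoint $m_i$-crews, and run $P_i$ on each in turn. If a run returns a catch with type in $\Theta$, halt the whole procedure with that catch. Otherwise obtain catches $(Q_j,G_j,S_j)$, for $0\le j\le t$, all of type $(K_i,b_i)$.
3. Each current conjecture of $d$ *blocks* the least $j$, if any, such that it belongs to $S_j$. Choose an unblocked $j$. Let $X'$ consist of $Q_j$ and $K_i$ of the guides in $G_j$.
4. Run $\mathrm{Loop}_i(X')$, and let $z$ be the number introduced by its first move. After each of its moves, including those made in nested calls, apply two tests. Outer calls test first.

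   (a) If a rival $r\notin S_j$ contains $z$, halt the whole procedure with $(Q_j,\ G_j\cup\{d\},\ S_j\cup\{r\})$.

   (b) If at least $i+1$ of the $t$ conjectures of $d$ have changed at some time since step 3, abort $\mathrm{Loop}_i(X')$ and return to step 1.

**end** {Definition of $\mathrm{Loop}_{i+1}(X)$}

The triple in 4(a) is a catch of type $(K_i,b_i+1)$. Indeed, the other runs in step 2 involve disjoint crews, and all moves in step 4 lie within $X'\cup\{d\}$. So $z$ and the witnesses for $S_j$ are confined to $Q_j\cup G_j\cup\{d\}$.

Suppose the procedure never halts. If some run of a $P_i$ neither halts nor is aborted, then it makes all later moves, and it wins by hypothesis.

Otherwise, descend from $\mathrm{Loop}_t$ through the calls that are never aborted. We reach a call $\mathrm{Loop}_i(Y)$ that has infinitely many iterations. From its start, all moves lie within $Y\cup\{d\}$, and this whole set shares infinitely often. So $d$ and the workers of $Y$ have the same infinite limit content $L$. Guides below $d$ are outside the crew and stay finite.

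In each iteration at least $i$ conjectures of $d$ change. Hence at least $i$ of them diverge. If $i=t$, we have won.

If $i<t$, the call was made in step 4 of the last iteration of a call of $\mathrm{Loop}_{i+1}$. Use the notation of that iteration. Test (b) never succeeds, so the other $t-i$ conjectures are constant from step 3 on. Let the rival $r$ be the value of one of them.

*Case 1:* $r\notin S_j$. Test (a) never succeeds, so $r$ never contains $z$. But $z\in L$.

*Case 2:* $r\in S_j$. Since $j$ is unblocked, $r\in S_{j'}$ for some $j'<j$. The witness of $r$ for that catch is confined to $Q_{j'}\cup G_{j'}$, whose members never move again. So $r$ contains a number outside $L$.

In both cases the limit content of $r$ differs from $L$, and the run wins. ∎

**Lemma 17** *For every integer $C\ge1$, the set $\Theta_C=\{(K,b)\mid K\ge1,\ b\ge CK\}$ is attainable.*

**Proof of Lemma 17:** Suppose not. Put $\Theta^0=\Theta_C$ and $K_0=1$.

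Assume that we have $K_i$ and an unattainable $\Theta^i\supseteq\Theta_C$. The set $\Theta^i\cup\{(K_i,b)\}$ is attainable for $b=0$ and unattainable for $b=CK_i$. So there is a $b_i$ such that $\Theta^i\cup\{(K_i,b_i)\}$ is attainable, with size $m_i$ say, while
$$\Theta^{i+1}=\Theta^i\cup\{(K_i,b_i+1)\}$$
is not. Put $K_{i+1}=(t+1)m_i$.

After $t$ steps, Lemma 16 applies with $\Theta=\Theta^t$. It shows that $\Theta^t$ is attainable, a contradiction. ∎

## 7 Kolmogorov Systems

**Theorem 18** *Let $\psi$ be a Kolmogorov system and let $a\in N$. There is a Kolmogorov system $\eta$ such that, for every $t$, some $\mathcal L\in\mathbf{TxtMin}_\eta$ has the following property. For any $t$ machines, there is a text for some $L\in\mathcal L$ on which none of them converges to a $\psi$-grammar for $L$ of length at most $|\mathbf{mingrammar}_\psi(L)|+a$. In particular, $\psi$ does not dominate $\eta$.*

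**Proof of Theorem 18:** We run one construction for each $x\in N$. The number $x$ codes

* integers $c\ge0$, $t\ge1$ and $m\ge2$;
* an index $\pi$, intended to be a procedure attaining $\Theta_C$ with size $m$, where $C=2^{c+2}$;
* $m$ teams, each consisting of $t$ machines from our list.

Every such tuple has a code. Choose a strictly increasing recursive sequence $\ell_x\ge3$ with $2^{\ell_x}\ge\nu(m)$. Write $\ell=\ell_x$ and $n=2^\ell$. Construction $x$ uses the following objects.

| Role | Objects | Number |
|---|---|---|
| workers | strings of length $\ell+1$ | $2n$ |
| guides | strings of length $\ell+c+3$ | $2Cn$ |
| rivals | $\psi$-programs of length at most $\ell+c+1$ | fewer than $Cn$ |
| colors | $\psi$-programs of length at most $\ell-3$ | fewer than $n/4$ |

Workers and guides start with empty contents. A clock $s$ advances with every move and is never reset. The content of a rival $q$ is $W_q^{\psi,s}$.

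There are $n$ seats, each occupied by one worker and one guide. We follow Caller's strategy from Lemma 14 with $K=m$. Each meeting is conducted in one or more *rounds*. Rounds are numbered consecutively throughout the construction.

**begin** {Round $\rho$}

1. The occupants of the $m$ seats called form the crew. Let $d_1<\cdots<d_m$ be its guides. The new numbers of this round are
$$z_y=\langle x,\rho,\langle d_1,\ldots,d_m\rangle,y\rangle\qquad(y\in N).$$
Let $U$ consist of all the $z_y$ and the present contents of the crew.
2. Let the whole crew share, introducing $z_0$. Then run $\pi$ on the crew, with those rivals that have not yet been *caught*.
3. For each $j$, build a text for $d_j$, starting afresh in this round, by appending its content after every move. The conjectures of $d_j$ are the current outputs of the $j$-th team on this text.
4. After every move, test whether some color $q$ satisfies $z_0\in W_q^{\psi,s}\subseteq U$. If so, end the round, give the meeting the least such color, and go on to Caller's next meeting.
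5. If $\pi$ halts with a catch $(Q,G,S)$ of type in $\Theta_C$, declare the rivals in $S$ caught. Replace the members of $Q\cup G$ in their seats by unused workers and guides. The removed ones are never used again. Begin a new round of the same meeting.

**end** {Round $\rho$}

If $\pi$ makes an illegal move, returns anything else, or computes forever between moves, construction $x$ does nothing further. The limit contents of all workers and guides are uniformly r.e.

Workers of different constructions have different lengths. So there is one programming system in which each worker generates its limit content. Reduce this system to $\psi$, adding at most $c_0$ bits to each program. From now on fix $c=c_0+a$.

Define $\eta$ by
$$\eta_{0^{c+7}p}=\psi_p,\qquad W^\eta_{1d}=\text{th e limit content of }d,$$
where $d$ ranges over the guides of constructions with this value of $c$. These constructions use guides of different lengths, so $\eta$ is well defined. It is a Kolmogorov system, and it does not depend on $t$.

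**Claim 19** *If $\pi$ attains $\Theta_C$ with size $m$, then construction $x$ has a round that never ends.*

**Proof:** Each catch takes at least $C$ previously uncaught rivals for every worker removed. Hence there are finitely many catches. In total they remove fewer than $n$ workers and fewer than $n+Cn$ guides. Since $C\ge4$, replacements never run out.

The occupants of a seat hold only numbers introduced at the current meeting or at meetings known to that seat. Suppose $q$ colors two meetings. At the later one, $W_q^{\psi,s}$ contains a number introduced at the earlier one, so that number belongs to the current $U$. The later meeting therefore sees the earlier one.

Thus the coloring obeys Painter's rule. With fewer than $n/4$ colors available, Caller's strategy cannot be completed. So some meeting is never colored, and its last round never ends. ∎

In that round, $\pi$ wins. Let $d=d_j$ and $L$ be as in Definition 15(b). Note that $z_0\in L\subseteq U$.

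**Claim 20** *The minimal $\eta$-grammar for $L$ is $1d$. On the text built for $d$, no member of the $j$-th team converges to a $\psi$-grammar for $L$ of length at most $|\mathbf{mingrammar}_\psi(L)|+a$.*

**Proof:** A color generating $L$ would eventually pass the test in step 4. So every $\psi$-grammar $p$ for $L$ has length at least $\ell-2$, and
$$|0^{c+7}p|\ge\ell+c+5>|1d|.$$
Guides below $d$ generate finite sets. Guides of other constructions generate sets disjoint from $L$. This proves the first assertion.

Some worker generates $L$, so
$$|\mathbf{mingrammar}_\psi(L)|+a\le\ell+1+c.$$
The grammars in the second assertion are therefore rivals. A rival caught in an earlier round contains a witness held only by removed workers and guides, so it does not generate $L$. The uncaught rivals are excluded by Definition 15(b). ∎

For $j\ge1$, let $\mathbf M^j$ be the following machine. Among its data $\langle x,\rho,\langle d_1,\ldots,d_m\rangle,y\rangle$, it takes one with $\rho$ largest and outputs $1d_j$. If this is impossible, it outputs $0$. Let $\mathcal L_j$ consist of all languages on whose texts $\mathbf M^j$ always converges to the minimal $\eta$-grammar. Then $\mathcal L_j\in\mathbf{TxtMin}_\eta$. The language $L$ of Claim 20 belongs to $\mathcal L_j$, since it contains a number from the last round.

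Now fix $t$. By Lemma 17, choose $m\ge2$ and a procedure $\pi$ attaining $\Theta_C$ with size $m$. Suppose that none of $\mathcal L_1,\ldots,\mathcal L_m$ has the property in the theorem. Then each $\mathcal L_j$ has a team of $t$ machines such that, on every text for every language in $\mathcal L_j$, some member succeeds.

Let $x$ code $c,t,m,\pi$ and these teams. Claims 19 and 20 give a $j$, a language $L\in\mathcal L_j$, and a text for $L$ on which the whole $j$-th team fails. This is a contradiction. ∎

## 8 Conclusion

Theorem 5 and Corollary 10 describe how far the choice of a programming system for succinct learning can be made once and for all. If finitely many bits of advice are allowed, one system serves all tasks that obey a common recursive size bound. To dominate all Kolmogorov systems, an arbitrarily slowly growing overhead is enough, and a bounded overhead is not. Optimality for describing languages and optimality for learning their minimal descriptions can each be had, but not in the same system.

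Theorem 18 uses the requirement that the amount of advice depend only on the two systems. We do not know whether some Kolmogorov system can replace all the others when the amount of advice may also depend on the class being learned.
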